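# Estimating Sliced $f$-Divergences without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

An $f$-divergence between two bounded densities cannot be estimated at any uniform rate, even on the line. We show that slicing removes this obstruction. The role of smoothness is taken over by the correlation dimension $\alpha$ of the data, and estimation becomes easier as $\alpha$ grows. For the sliced Jensen–Shannon divergence, uniformly consistent estimation is impossible if $\alpha\le1$. For $\alpha>1$, the minimax error from $n$ samples is of exact order
$$(n\log n)^{-\frac{\alpha-1}{\alpha+1}}+n^{-1/2}.$$
The parametric rate is therefore attainable precisely from dimension three on, and the constants do not depend on the ambient dimension. The same exponent governs the Kullback–Leibler and Hellinger divergences under a bounded likelihood ratio. We construct a rank statistic that attains this exponent with no resolution parameter and no optimization, and that is asymptotically efficient for $\alpha>3$. For the sliced total variation and integer $\alpha\ge2$, the minimax rate is $n^{-\frac12+\frac1{2\alpha}}$ up to logarithmic factors.

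## 1. Introduction

Guarantees for $f$-divergence estimators rest on regularity. Plug-in and nearest-neighbour methods reach the rate $n^{-1/2}$ when the densities have a number of derivatives that grows with the dimension (Krishnamurthy et al., 2014; Berrett & Samworth, 2023). Variational methods assume that the log-density ratio is close to a small function class (Nguyen et al., 2010; Sreekumar & Goldfeld, 2022). Such assumptions are hard to justify for data that lie on an unknown low-dimensional set.

Slicing replaces the divergence by its average over one-dimensional projections. The usual analysis transfers a univariate error bound to this average (Nadjahi et al., 2020; Goldfeld & Greenewald, 2021). This suffices for Wasserstein distances, whose sliced minimax theory is under active study (Tran, 2026). For $f$-divergences it leaves the regularity assumption in place, now imposed on the slices.

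Stein & de Frutos (2026) approximate sliced $f$-divergences by rank histograms of resolution $K$. Their finite-sample bounds concern the order-$K$ surrogate. Their limit theorem for the divergence itself is univariate and needs a known reference measure and a $C^2$ density ratio. They leave open the best achievable rate and its dependence on the dimension.

In this paper we determine how well the sliced divergence can be estimated, by any method, when neither measure is known and no smoothness is assumed. The measures need not have densities or be absolutely continuous with respect to each other. Apart from a moment bound, we assume only that two independent samples fall within distance $r$ with probability $O(r^\alpha)$.

### 1.1 Contributions

- We construct a rank statistic that selects its own resolution, and prove an oracle inequality for every atomless pair on the line (Theorem 2.3).
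- We prove that its sliced version has error $O\big(n^{-1/2}+(\log n/n)^{\frac{\alpha-1}{\alpha+1}}\big)$ with a dimension-free constant. For $\alpha>3$ it is asymptotically normal around the true sliced divergence, with optimal variance (Theorems 3.4 and 3.5).
- We find the exact minimax rate for the sliced Jensen–Shannon (JS) divergence, and the minimax exponent for general smooth generators (Theorems 4.1 and 4.2).
- We show that the sliced total variation (TV) has a different exponent and never reaches the parametric rate on these classes (Theorem 4.3).

To our knowledge, these are the first minimax rates for sliced $f$-divergences, and the first efficiency result for them that assumes no smoothness.

Several ingredients are classical.

- Typical projections of an $\alpha$-dimensional measure have $(\alpha-1)/2$ derivatives in $L^2$ (Marstrand, 1954; Kaufman, 1968; Peres & Schlag, 2000). We need a weighted, dimension-free form of this fact.
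- Our treatment of low-density regions uses an inequality of Glaeser (1963), in the form of Lions & Villani (1995).
- The estimator combines the fixed-share prior (Herbster & Warmuth, 1998) with mixability (Vovk, 1998; Haussler et al., 1998; van Erven et al., 2015) and the coding argument of Barron & Cover (1991).
- The lower bounds use moment matching (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2016).

The closest earlier rate is that of Han et al. (2020) for the entropy of a density with $\beta$ derivatives. On the line it is $(n\log n)^{-\beta/(\beta+1)}+n^{-1/2}$. Their lower bound does not transfer to slices, because one sample serves all directions and a hard instance must survive projection in most of them.

**Notation.** We observe independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, with $n\ge2$. The image of $\mu$ under $x\mapsto s\cdot x$ is $\mu_s$, and $\sigma$ is the uniform probability on $\mathbb S^{d-1}$. We write $\mathrm{kl}(a\|b)$ for the relative entropy between Bernoulli laws and put $w(x)=(1+|x|)^5$. In upper bounds, $C$ depends at most on $\alpha$ unless stated otherwise.

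## 2. One-Dimensional Rank-Based Estimation of $f$-Divergences

Let $f$ be convex with $f(1)=0$. Put
$$\xi=\frac{\mu+\nu}2,\qquad \eta=\frac{d\mu}{d(\mu+\nu)},\qquad \Phi(u)=2(1-u)f\Big(\frac u{1-u}\Big),$$
with $\Phi$ extended to $[0,1]$ by limits. Then $D_{f,\nu}(\mu)=\int\Phi(\eta)\,d\xi$, which includes the usual convention for singular parts. Our standing assumption in Sections 2 and 3 is that, for some $\kappa>0$,
$$f\in C^2(0,\infty),\qquad f'(1)=0,\qquad 2\kappa\,t(1+t)f''(t)\le1. \tag{A}$$
The last condition is equivalent to $\kappa\,u(1-u)\Phi''(u)\le1$.

**Example 2.1.** The JS generator $f_{\rm JS}(t)=\frac12\big[t\log t-(1+t)\log\frac{1+t}2\big]$ satisfies (A) with $\kappa=1$. Triangular discrimination satisfies it with $\kappa=1/4$.

If $1/\varrho\le d\mu/d\nu\le\varrho$, then every convex $C^2$ generator is covered, including Kullback–Leibler (KL), Hellinger and $\chi^2$. Indeed, projections inherit the ratio bound. We may therefore subtract a linear term and cut off $f''$ outside $[1/\varrho,\varrho]$ without changing any divergence involved.

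Define the score $S(\zeta,z)=\Phi(\zeta)+\Phi'(\zeta)(z-\zeta)$. With $t=\zeta/(1-\zeta)$, we have $S(\zeta,1)=2f'(t)$ and $S(\zeta,0)=2(f(t)-tf'(t))$. For $\zeta\in\{0,1\}$ we only need $S(\zeta,\zeta):=\Phi(\zeta)$.

Now let $\mu,\nu$ be atomless on $\mathbb R$. Sort the pooled sample as $T_1<\dots<T_{2n}$. Set $Z_i=1$ if $T_i$ comes from $\mu$, and $Z_i=0$ otherwise.

**Definition 2.2.** Let $G=\lceil\sqrt n\rceil$ and $\Gamma=\{\sin^2\frac{(2j-1)\pi}{4G}:1\le j\le G\}$. Let $\Pi$ be the law of a Markov chain $\zeta_1,\dots,\zeta_{2n}$ that starts uniformly on $\Gamma$. At each step it is redrawn uniformly with probability $1/(2n)$, and otherwise it stays put. The *aggregated rank statistic* is
$$\widehat D_n=\frac1{2\kappa n}\log\int\exp\Big(\kappa\sum_{i=1}^{2n}S(\zeta_i,Z_i)\Big)\,d\Pi(\zeta).$$

This statistic depends on the data only through the ranks of the $X_i$ among the $Y_j$. After sorting, it costs $O(n^{3/2})$ operations. Starting from $v_0\equiv1/G$, compute
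$$v_i(\zeta)=e^{\kappa S(\zeta,Z_i)}\Big[\Big(1-\frac1{2n}\Big)v_{i-1}(\zeta)+\frac1{2nG}\sum_{\zeta'}v_{i-1}(\zeta')\Big].$$
The integral in the definition equals $\sum_\zeta v_{2n}(\zeta)$.

### 2.1 Finite-sample bounds

We compare $\widehat D_n$ with the linear statistic that uses the unknown $\eta$,
$$\widetilde D_n=\frac1{2n}\sum_{i=1}^{2n}S(\eta(T_i),Z_i).$$
For a finite partition $\mathcal I$ of $\mathbb R$ into intervals, put $\eta_I=\mu(I)/(\mu+\nu)(I)$ and
$$\Delta(\mathcal I;\mu,\nu)=\sum_{I\in\mathcal I}\int_I\mathrm{kl}(\eta\|\eta_I)\,d\xi .$$
This is the amount of JS divergence lost by binning.

**Theorem 2.3 (Oracle inequality).** *The statistic $\widetilde D_n$ has mean $D_{f,\nu}(\mu)$ and variance at most $1/(\kappa^2n)$. Moreover, for a universal constant $C$,*
$$\mathbb E|\widehat D_n-\widetilde D_n|\le\frac C\kappa\,\inf_{\mathcal I}\Big\{\Delta(\mathcal I;\mu,\nu)+\frac{|\mathcal I|\log n}n\Big\}.$$

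*Proof.* See Appendix B.1.

## 3. Sliced Rank-Based Estimation in Higher Dimensions

For probability measures on $\mathbb R^d$, the target is
$$\mathrm{SD}_{f,\nu}(\mu)=\int D_{f,\nu_s}(\mu_s)\,d\sigma(s).$$
The estimator $\widehat{\mathbf D}_{n,L}$ averages $\widehat D_n$ over $L$ independent uniform directions. Both quantities are unchanged by a common translation or rescaling of the data.

**Definition 3.1.** The class $\mathcal P_\alpha(B)$ consists of the laws on $\mathbb R^d$ for which independent copies $X,X'$ satisfy
$$\mathbb E\big[w(X)w(X')\,\mathbf 1\{|X-X'|\le r\}\big]\le B\min(r,1)^\alpha\qquad\text{for all }r>0.$$

For bounded data, this is a bound on the correlation integral of Grassberger & Procaccia (1983). The weight controls the tails: letting $r\to\infty$ gives $1\le\mathbb Ew(X)\le\sqrt B$. The classes shrink as $\alpha$ increases.

**Example 3.2.** A bounded density on a compact $k$-dimensional submanifold belongs to $\mathcal P_k(B)$ for some $B$, however rough the density is.

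For a high-dimensional example, suppose that $\sqrt d\,X$ has a density bounded by $M^d$. Then $\mathbb P(|X-X'|\le r)\le(5Mr)^d$. By Cauchy–Schwarz, whenever $d\ge2\alpha$ we may take $B=\max(1,5M)^\alpha\,\mathbb E(1+|X|)^{10}$. This covers normalized Gaussian and cube distributions with $B$ independent of $d$.

The next result shows that typical slices are well described by few bins. It needs no lower bound on any density. We use Gaussian directions, which give the same sliced divergence.

**Theorem 3.3 (Binning a typical slice).** *Let $1<\alpha<5$ and $0<h\le1$. There is a deterministic partition $\mathcal I_h$ of $\mathbb R$ into at most $C/h$ intervals with the following property. For every $d$, all $\mu,\nu\in\mathcal P_\alpha(B)$ and $g\sim\mathcal N(0,I_d)$, the slices $\mu_g,\nu_g$ have densities almost surely, and*
$$\mathbb E\,\Delta(\mathcal I_h;\mu_g,\nu_g)\le C\sqrt B\,h^{(\alpha-1)/2}.$$

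*Proof.* See Appendix B.2.

**Theorem 3.4 (Dimension-free error bound).** *Let $1<\alpha<5$. For every $d$ and all $\mu,\nu\in\mathcal P_\alpha(B)$,*
$$\mathbb E\big|\widehat{\mathbf D}_{n,L}-\mathrm{SD}_{f,\nu}(\mu)\big|\le\frac C\kappa\Big[\frac1{\sqrt n}+\frac1{\sqrt L}+B^{\frac1{\alpha+1}}\Big(\frac{\log n}n\Big)^{\frac{\alpha-1}{\alpha+1}}\Big].$$

The estimator uses neither $\alpha$ nor $B$. For $\alpha>3$ the last term is $o(n^{-1/2})$, and we can identify the limit law. Let $\eta_s=d\mu_s/d(\mu_s+\nu_s)$ and
$$\psi_z(x)=\frac12\int S(\eta_s(s\cdot x),z)\,d\sigma(s),\qquad z\in\{0,1\}.$$

**Theorem 3.5 (Asymptotic normality and efficiency).** *Let $\mu,\nu\in\mathcal P_\alpha(B)$ with $\alpha>3$, and let $L/n\to\infty$. Then*
$$\sqrt n\big(\widehat{\mathbf D}_{n,L}-\mathrm{SD}_{f,\nu}(\mu)\big)\xrightarrow{d}\mathcal N\big(0,\ \mathrm{Var}_\mu\psi_1+\mathrm{Var}_\nu\psi_0\big).$$
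*This variance is the efficiency bound in the nonparametric model $\bigcup_B\mathcal P_\alpha(B)^2$.*

*Proof of Theorems 3.4 and 3.5.* See Appendix B.3.

## 4. Minimax Rates

Define
$$\mathcal R_n(f,\alpha)=\inf_{\widehat T}\ \sup_{\mu,\nu\in\mathcal P_\alpha(B)}\mathbb E\big|\widehat T-\mathrm{SD}_{f,\nu}(\mu)\big|,$$
where the infimum runs over all estimators. Let $\mathcal R_n^\varrho$ denote the same risk over the pairs with $1/\varrho\le d\mu/d\nu\le\varrho$. In this section $d\ge\alpha$ and $B\ge B_0(\alpha)$, a sufficiently large constant. No implied constant depends on $d$.

**Theorem 4.1 (Jensen–Shannon).** *If $0<\alpha\le1$, then $\inf_n\mathcal R_n(f_{\rm JS},\alpha)>0$. If $\alpha>1$, then*
$$\mathcal R_n(f_{\rm JS},\alpha)\asymp(n\log n)^{-\frac{\alpha-1}{\alpha+1}}+n^{-1/2}.$$
*In particular, the parametric rate holds if and only if $\alpha\ge3$. The unsliced JS divergence has no uniformly consistent estimator on $\mathcal P_\alpha(B)$ for any $\alpha$.*

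**Theorem 4.2 (Smooth generators).** *Let $\alpha>1$ and $\varrho>1$. Let $f\in C^2(0,\infty)$ be convex with $f''(1)>0$, and suppose that $f$ is not a polynomial on $[1/\varrho,\varrho]$. Then*
$$\mathcal R_n^\varrho(f,\alpha)=n^{-\min\{\frac{\alpha-1}{\alpha+1},\frac12\}+o(1)},$$
*and $\mathcal R_n^\varrho(f,\alpha)\asymp n^{-1/2}$ for $\alpha>3$. If $f$ satisfies (A), the same statements hold for $\mathcal R_n(f,\alpha)$.*

*Proof of Theorems 4.1 and 4.2.* See Appendix B.4.

The hard instances hide a small amount of mass in many tiny balls, placed so that most directions separate most balls. The generator $f_{\TV}(t)=|t-1|$ has a kink, and its hard instances are different. They consist of about $n$ oscillating slabs, each visible only from a narrow set of directions.

**Theorem 4.3 (Total variation).** *For every $\alpha>1$, we have $\mathcal R_n(f_{\rm TV},\alpha)\le C\sqrt B\,n^{-\frac{\alpha-1}{2\alpha}}$. If $\alpha\ge2$ is an integer, then for large $n$,*
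$$\mathcal R_n(f_{\rm TV},\alpha)\ge c\,n^{-\frac{\alpha-1}{2\alpha}}(\log n)^{-\alpha-3}.$$
*The lower bound holds even when $\nu$ is a known Gaussian measure and $\frac12\le d\mu/d\nu\le\frac32$.*

*Proof.* See Appendix B.5.

## 5. Conclusions, Future Work, and Limitations

For sliced $f$-divergences, intrinsic dimension substitutes for smoothness. With a smooth generator there are two thresholds. Uniform consistency begins above dimension one, and the parametric JS rate begins at dimension three. Above three, a single rank statistic is efficient without tuning.

Several questions remain open.

- The TV exponent is determined only for integer $\alpha$.
- For $\alpha\le3$, our bound for the rank statistic is a logarithmic factor above the exact JS rate. That rate is attained here by histogram estimators that know $\alpha$.
- KL and Hellinger are treated only under a bounded likelihood ratio.
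- We do not determine the rate of the fixed-resolution estimator of Stein & de Frutos.

Our bounds control absolute error. Sliced divergences can themselves be small in high dimension, so relative error needs a separate analysis.

## Appendix

## A. Well-known results

**Lemma A.1** (Wu & Yang, 2016, Theorem 1). *For $n\ge k\ge2$, the entropy of a distribution on $k$ symbols can be estimated from $n$ samples with root mean squared error at most $C\big(\frac k{n\log k}+\frac{\log k}{\sqrt n}\big)$.*

**Lemma A.2** (Cai & Low, 2011, Lemma 1, with Bernstein's theorem on approximating $|t|$). *For each even $k\ge2$, there are two symmetric laws on $[-1,1]$ whose first $k$ moments agree and whose first absolute moments differ by at least $c/k$.*

**Lemma A.3 (Two priors).** *Suppose that two priors each give probability at least $0.9$ to the model together with, respectively, $\{\mathrm{SD}\ge a+\delta\}$ and $\{\mathrm{SD}\le a\}$. If the induced laws of the data have $L^1$ distance at most $1/2$, then the minimax risk is at least $\delta/8$.*

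*Proof.* Threshold an estimator of maximal risk $\mathcal R$ at $a+\delta/2$. Each error probability of this test is at most $0.1+2\mathcal R/\delta$, and their sum is at least $3/4$. ∎

**Lemma A.4 (Moment matching).** *Let $P$ be a probability measure and let $v\in L^2(P)$ have mean zero. Let $\Pi_0,\Pi_1$ be laws on $[-A,A]$ whose first $k$ moments agree. If $x:=enA^2\|v\|_2^2/k\le1/2$, then*
$$\Big\|\int\big((1+tv)P\big)^{\otimes n}\,d(\Pi_0-\Pi_1)(t)\Big\|_1\le2x^{k/2}.$$

*Proof.* Expand $\prod_i(1+tv(x_i))=\sum_lt^le_l$. The $e_l$ are orthogonal in $L^2(P^{\otimes n})$, with $\|e_l\|_2^2=\binom nl\|v\|_2^{2l}\le(en\|v\|_2^2/l)^l$. The terms with $l\le k$ cancel. The squared $L^2$ norm of the rest is at most $4\sum_{l>k}x^l\le4x^k$. ∎

## B. Proofs of theorems

### B.1 Proof of Theorem 2.3

**Step 1: the linear statistic.** We have $\partial_\zeta S(\zeta,z)=\Phi''(\zeta)(z-\zeta)$ and $S(\frac12,z)=0$. Hence (A) gives
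$$|S(u,1)|\le\kappa^{-1}|\log2u|,\qquad|S(u,0)|\le\kappa^{-1}|\log2(1-u)|. \tag{1}$$
Since $d\mu=2\eta\,d\xi$ and $x\log^2x\le1$ on $[0,2]$, we get $\int S(\eta,1)^2d\mu\le\kappa^{-2}$. The same bound holds for $\int S(\eta,0)^2d\nu$. This proves the variance bound, and also $\mathbb E\widetilde D_n^2\le\kappa^{-2}$. Because $S$ is affine in $z$, we have $\mathbb E\widetilde D_n=\int S(\eta,\eta)\,d\xi=D_{f,\nu}(\mu)$.

**Step 2: upward deviations.** For $u,\zeta\in(0,1)$, let $E_z=e^{\kappa(S(\zeta,z)-S(u,z))}$. We claim that
$$uE_1+(1-u)E_0\le1. \tag{2}$$
Equality holds at $\zeta=u$. The $\zeta$-derivative of the left side is
$$\kappa\Phi''(\zeta)\big[u(1-\zeta)E_1-(1-u)\zeta E_0\big].$$
For $\zeta\ge u$, assumption (A) gives
$$\frac{E_1}{E_0}=e^{\kappa(\Phi'(\zeta)-\Phi'(u))}\le\frac{\zeta(1-u)}{(1-\zeta)u}.$$
For $\zeta\le u$ the inequality is reversed. So $\zeta=u$ is a maximum, which proves (2). For $u\in\{0,1\}$, inequality (2) just says that $\Phi$ lies above its tangents.

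Suppose for a moment that the $2n$ observations are drawn independently, each from $\mu$ or $\nu$ according to a fair coin. Given $(T_i)$, the labels are then independent Bernoulli variables with means $\eta(T_i)$. By (2) and Fubini's theorem, $\mathbb E\,e^{2\kappa n(\widehat D_n-\widetilde D_n)}\le1$.

Our sampling scheme is this one conditioned on $\sum_iZ_i=n$, an event of probability at least $1/(2\sqrt n)$. Under our scheme the expectation is therefore at most $2\sqrt n$. Jensen's inequality gives
$$\mathbb E(\widehat D_n-\widetilde D_n)_+\le\frac{\log(1+2\sqrt n)}{2\kappa n}. \tag{3}$$

**Step 3: downward bias.** For each $u\in[0,1]$ there is $\zeta\in\Gamma$ with $\mathrm{kl}(u\|\zeta)\le10/n$. To see this, write $u=\sin^2a$ and $\zeta=\sin^2b$ with $|a-b|\le\pi/(4G)\le\sin2b$. Then $|u-\zeta|\le2|a-b|\sin2b$, so
$$\mathrm{kl}(u\|\zeta)\le\frac{(u-\zeta)^2}{\zeta(1-\zeta)}\le16|a-b|^2\le\frac{10}n.$$

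Fix $\mathcal I$. Let $\zeta(\cdot)$ be the step function that takes on each $I$ such an approximation $\zeta_I$ of $\eta_I$. The path $(\zeta(T_i))_i$ has fewer than $|\mathcal I|$ jumps, so its $\Pi$-probability is at least $e^{-1}(2nG)^{-|\mathcal I|}$. Keeping only this path in Definition 2.2 yields
$$\mathbb E(\widetilde D_n-\widehat D_n)\le\int\big[\Phi(\eta)-S(\zeta,\eta)\big]\,d\xi+\frac{C|\mathcal I|\log n}{\kappa n}.$$
The integrand is the Bregman divergence of $\Phi$. By (A) it is at most $\kappa^{-1}\mathrm{kl}(\eta\|\zeta)$. Moreover,
$$\int\mathrm{kl}(\eta\|\zeta)\,d\xi=\Delta(\mathcal I;\mu,\nu)+\sum_I\xi(I)\,\mathrm{kl}(\eta_I\|\zeta_I)\le\Delta(\mathcal I;\mu,\nu)+\frac{10}n.$$
Combine this with (3), using $|x|=-x+2x_+$. ∎

### B.2 Proof of Theorem 3.3

**Lemma B.1 (Weighted smoothing).** *Let $\alpha>1$, $\mu\in\mathcal P_\alpha(B)$ and $g\sim\mathcal N(0,I_d)$. Almost surely, $\mu_g$ has a density $p_g\in L^2$. For every Fourier multiplier $a\in C^5(\mathbb R)$ that is bounded together with its first five derivatives,*
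$$\mathbb E\|w\cdot a(D)p_g\|_2^2\le CB\int\max_{l\le5}|a^{(l)}(\tau)|^2\,(1+|\tau|)^{-\alpha}\,d\tau .$$

*Proof.* Let $\varphi_g$ be the characteristic function of $\mu_g$, and put $\delta=X-X'$. For a polynomial $F$, completing the square gives
$$\mathbb E_g\big[F(g)e^{i\tau g\cdot\delta}\big]=e^{-\tau^2|\delta|^2/2}\,\mathbb E_gF(g+i\tau\delta).$$
Take $F(g)=(g\cdot X)^l(g\cdot X')^l$ with $l\le5$. The modulus of the right side is at most
$$C|X|^l|X'|^l(1+|\tau||\delta|)^{2l}e^{-\tau^2|\delta|^2/2}.$$
Averaging over $X,X'$, we obtain
$$\mathbb E|\varphi_g^{(l)}(\tau)|^2\le C\,\mathbb E\big[w(X)w(X')e^{-\tau^2|\delta|^2/4}\big]\le CB(1+|\tau|)^{-\alpha}.$$
The last step uses Definition 3.1 and the identity $e^{-\tau^2|\delta|^2/4}=\int_0^\infty\mathbf 1\{|\tau||\delta|\le2\sqrt v\}\,e^{-v}dv$. Since $\alpha>1$, we have $\varphi_g\in L^2$ almost surely. The stated bound follows from Plancherel's theorem and Leibniz' rule applied to $a\varphi_g$. ∎

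The next lemma bounds the entropy lost in one bin, even where the density is close to zero. Let $Mv(x)$ be the supremum of the averages of $|v|$ over intervals of length at most one with endpoint $x$.

**Lemma B.2.** *Let $p\ge0$ be square integrable on a bounded interval $I$, with average $\bar p$. Let $u\in C^2(\mathbb R)$ be positive, and put $V=u+Mu''$. Then*
$$\int_Ip\log\frac p{\bar p}\le C|I|^{1/2}\big(\|p-u\|_{L^2(I)}+|I|^2\|V\|_{L^2(I)}\big).$$

*Proof.* Taylor's formula and $u(x\pm y)\ge0$ give $|u'(x)|\le u(x)/y+yV(x)$ for $0<y\le1$. Taking $y=\sqrt{u/V}$ shows that $(u')^2\le4uV$.

In this proof, norms $\|\cdot\|$, means and standard deviations refer to the uniform probability on $I$. Put $a=\|p-u\|+|I|^2\|V\|$. Poincaré's inequality and Cauchy–Schwarz give
$$\mathrm{sd}(u)^2\le|I|^2\|u'\|^2\le4|I|^2\|u\|\,\|V\|\le4\big(\bar p+a+\mathrm{sd}(u)\big)a.$$
Therefore $\mathrm{sd}(p)\le\mathrm{sd}(u)+a\le C(\sqrt{\bar pa}+a)$. By Jensen's inequality,
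$$\frac1{|I|}\int_Ip\log\frac p{\bar p}\le\bar p\log\Big(1+\frac{\mathrm{sd}(p)^2}{\bar p^2}\Big)\le\min\Big\{\mathrm{sd}(p),\frac{\mathrm{sd}(p)^2}{\bar p}\Big\}.$$
The first entry of the minimum is at most $Ca$ when $\bar p\le a$. The second is at most $Ca$ when $\bar p>a$. ∎

*Proof of Theorem 3.3.* Let $J=\lceil h^{-1/2}\rceil$. For $-J\le j<J$, divide $[j,j+1)$ into $\lceil h^{-1}(1+|j|)^{-2}\rceil$ equal intervals. Add the two remaining half-lines. This gives at most $C/h$ bins.

Any bin $I$ contributes at most $\xi_g(I)\log2$ to $\Delta$. By Markov's inequality, the half-lines contribute at most $C\sqrt BJ^{-5}\le C\sqrt Bh^{5/2}$ in expectation.

Let $p,q$ be the densities of $\mu_g,\nu_g$. On a bounded bin,
$$2\int_I\mathrm{kl}(\eta\|\eta_I)\,d\xi_g=\int_Ip\log\frac p{\bar p}+\int_Iq\log\frac q{\bar q}-\int_I(p+q)\log\frac{p+q}{\bar p+\bar q}.$$
The last integral is nonnegative, so it suffices to treat the first one.

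Apply Lemma B.2 with $u$ equal to the convolution of $p$ with $\mathcal N(0,h^2)$. Cauchy–Schwarz bounds the sum over the bins in $[j,j+1)$ by
$$C\|p-u\|_{L^2[j,j+1]}+Ch^2(1+|j|)^4\|V\|_{L^2[j,j+1]}.$$
The Hardy–Littlewood inequality gives $\|Mu''\|_{L^2[j,j+1]}\le C\|u''\|_{L^2[j-1,j+2]}$. Summing over $j$ and using Cauchy–Schwarz again, we get the bound
$$C\big(\|w(p-u)\|_2+h^2\|wu''\|_2+h^2\|wu\|_2\big).$$
The three corresponding multipliers are $1-e^{-h^2\tau^2/2}$, $-h^2\tau^2e^{-h^2\tau^2/2}$ and $h^2e^{-h^2\tau^2/2}$. Each of them, together with its first five derivatives, is bounded by $C\min\{1,h^2(1+|\tau|)^2\}$. For $1<\alpha<5$,
$$\int\min\{1,h^4(1+|\tau|)^4\}\,(1+|\tau|)^{-\alpha}\,d\tau\le Ch^{\alpha-1}.$$
Lemma B.1 completes the proof. ∎

### B.3 Proofs of Theorems 3.4 and 3.5

Write $\widehat D_n(s)$ and $\widetilde D_n(s)$ for the statistics computed in direction $s$. Both are unchanged when $s$ is multiplied by a positive scalar. Apply Theorems 2.3 and 3.3 with $h=\big(\log n/(n\sqrt B)\big)^{2/(\alpha+1)}$. This gives
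$$\int\mathbb E|\widehat D_n(s)-\widetilde D_n(s)|\,d\sigma(s)\le\frac C\kappa B^{\frac1{\alpha+1}}\Big(\frac{\log n}n\Big)^{\frac{\alpha-1}{\alpha+1}}.$$
Since $\mathbb E\widetilde D_n(s)^2\le\kappa^{-2}$, the average of $\widetilde D_n$ over the $L$ directions is within $1/(\kappa\sqrt L)$ in $L^1$ of
$$\int\widetilde D_n(s)\,d\sigma(s)=\frac1n\sum_i\psi_1(X_i)+\frac1n\sum_i\psi_0(Y_i).$$
This last statistic has mean $\mathrm{SD}_{f,\nu}(\mu)$ and variance at most $1/(\kappa^2n)$. Theorem 3.4 follows.

For Theorem 3.5 we may assume $3<\alpha<5$. Both remainders are then $o(n^{-1/2})$, and the central limit theorem gives the limit law.

For efficiency, consider the paths $(1+ta)\mu$ and $(1+tb)\nu$, where $a,b$ are bounded and centered. They stay in the model for small $t$, and their scores are dense in $L_0^2(\mu)\times L_0^2(\nu)$. The partial derivatives of $(p,q)\mapsto\frac{p+q}2\Phi\big(\frac p{p+q}\big)$ are $\frac12S(\eta,1)$ and $\frac12S(\eta,0)$.

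Along the paths, $\eta_s$ and $1-\eta_s$ change by bounded factors. Hence (1) justifies differentiation under the integral. The derivative of $\mathrm{SD}$ at $t=0$ is $\int\psi_1a\,d\mu+\int\psi_0b\,d\nu$. So the centered pair $(\psi_1,\psi_0)$ is the efficient influence function, and our estimator is asymptotically linear with this influence function. This is efficiency in the sense of the convolution theorem (van der Vaart, 1998, Section 25.3). ∎

### B.4 Proofs of Theorems 4.1 and 4.2

**Upper bounds.** Those in Theorem 4.2 follow from Theorem 3.4 with $L=n$, and from Example 2.1.

For the exact JS rate, estimate the JS divergence of the slices binned by $\mathcal I_h$, and integrate over $g$. Theorem 3.3 bounds the binning error. Let $k\asymp1/h$ bound the number of bins, and let bars denote binned laws.

Suppose first that $1<\alpha<3$. The binned divergence is $H(\bar\xi_g)-\frac12H(\bar\mu_g)-\frac12H(\bar\nu_g)$, where $H$ is the entropy. Choosing $X_i$ or $Y_i$ by a fair coin produces $n$ samples from $\xi$. By Lemma A.1, the total error is
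$$O\Big(h^{(\alpha-1)/2}+\frac k{n\log k}+\frac{\log k}{\sqrt n}\Big).$$
Taking $h=(n\log n)^{-2/(\alpha+1)}$ gives the claimed rate.

For $\alpha\ge3$ it suffices to treat $\alpha=3$. Use the plug-in JS divergence of the binned samples. It exceeds the linear statistic of the binned problem by $\sum_I\hat\xi(I)\,\mathrm{kl}(\hat\eta_I\|\eta_I)$, where hats denote empirical quantities.

By the chain rule, this excess is at most the average of the KL divergences of the two empirical bin distributions from their means. Bounding KL by $\chi^2$ shows that its expectation is at most $k/n$. The total error is $O(h+k/n+n^{-1/2})$, and we take $h=n^{-1/2}$.

**Elementary lower bounds.** Normalize $f'(1)=0$, so that $f\ge0$, and put $\ell=\lceil\alpha\rceil$. All our measures live in $\mathbb R^\ell\subset\mathbb R^d$. Their sliced divergence may be computed in $\mathbb R^\ell$, since the normalized projection of a uniform direction is uniform.

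Let $\nu$ be uniform on the unit cube. Divide the cube into $m$ equal cells. Give $\mu$ the densities $\frac32$ and $\frac12$ on the two halves of each cell, in an independent random order. Then $D_{f,\nu}(\mu)=\frac12\big(f(\frac32)+f(\frac12)\big)>0$.

On the event that no cell contains two sample points, the mixture law of the sample coincides with $\nu^{\otimes n}$. Letting $m\to\infty$ in Lemma A.3 rules out uniformly consistent estimation of $D_f$. For $\alpha\le1$ we have $\ell=1$ and $\mathrm{SD}=D_f$. This proves both impossibility statements of Theorem 4.1.

Next, let $\nu$ be uniform on the unit ball and put $\mu^t=(1+t\,\mathrm{sign}\,x_1)\nu$. The map $t\mapsto\mathrm{SD}_{f,\nu}(\mu^t)$ is convex, vanishes at $0$, and is positive for $t>0$. Its slope is therefore positive at any small $t_0>0$. Comparing $t_0$ with $t_0+c/\sqrt n$ gives the lower bound $cn^{-1/2}$.

The nonparametric lower bounds rest on the following construction.

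**Lemma B.3.** *Fix $\alpha>1$ and $V,\gamma>0$. There is $c_1>0$ such that the following holds for every sufficiently large $\ell$-th power $m$, with $\epsilon=c_1m^{-(\alpha-1)/2}$. Let $U,U'$ take values in $[0,A]$ and have the same first $k$ moments, where $\epsilon A\le1/2$. Suppose that $U,U',f(U),f(U')$ have second moments at most $V$, and that $\mathbb Ef(U)-\mathbb Ef(U')\ge\gamma$. If*
$$x:=\frac{2enA\epsilon}{mk}\le\frac12\qquad\text{and}\qquad mx^{k/2}\le\frac14,$$
*then $\mathcal R_n(f,\alpha)\ge\gamma\epsilon/16$. If $U,U'$ take values in $[1/\varrho,\varrho]$, the same bound holds for $\mathcal R_n^\varrho(f,\alpha)$.*

*Proof.* Let $R\ge4$ be a constant to be chosen. Let $x_1,\dots,x_m$ be a grid of spacing $Rm^{-1/\ell}$ in $[R,2R]^\ell$. Let $\omega_j$ be uniform on the ball of radius $1/m$ around $x_j$, and let $\omega_0$ be uniform on the unit ball. For $u\in[0,A]^m$ with mean $\bar u$, put
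$$\mu^u=(1-\epsilon\bar u)\,\omega_0+\frac\epsilon m\sum_ju_j\omega_j,\qquad\nu=\mu^{(1,\dots,1)}.$$
The two priors draw the $u_j$ independently from the law of $U$, respectively $U'$.

*Membership in the model.* With probability at least $0.95$, we have $\frac1m\sum_ju_j^2\le20V$. Work on this event. For $r\le1$, the component $\omega_0$ contributes at most $C r^\ell$ to the expectation in Definition 3.1, and it has no cross terms with the small balls. Counting grid points gives
$$\sum_{j\ge1}(\omega_i\otimes\omega_j)\{|x-x'|\le r\}\le C\min\{1,(mr)^\ell\}+Cmr^\ell\le Cm^\alpha r^\alpha.$$
Using $u_iu_j\le(u_i^2+u_j^2)/2$, the small balls therefore contribute at most
$$CR^{10}V\epsilon^2m^{\alpha-1}r^\alpha=CR^{10}Vc_1^2\,r^\alpha.$$
Once $R$ is fixed, we choose $c_1$ so that this is at most $r^\alpha$, and likewise for $\nu$. For $r>1$, the required moment bound holds because $\epsilon\to0$. Hence $\mu^u,\nu\in\mathcal P_\alpha(B_0)$ with $B_0$ depending only on $\alpha$. The density ratio is $u_j$ on the $j$-th small ball and tends to one on the unit ball.

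*Separation.* Since $\ell\ge2$, we have $\sigma\{|s\cdot z|\le t\}\le Ct/|z|$ and $\sum_{i\ne j}|x_i-x_j|^{-1}\le Cm/R$. So the projection of the $j$-th ball meets that of another small ball, or of the unit ball, with probability at most $C/R$. Otherwise it contributes exactly $\epsilon f(u_j)/m$ to the divergence of the slice. Using $f\ge0$ for the lower bound and data processing for the upper bound,
$$\Big(1-\frac CR\Big)\frac\epsilon m\sum_jf(u_j)\le\mathrm{SD}_{f,\nu}(\mu^u)\le\frac\epsilon m\sum_jf(u_j)+O(\epsilon^2).$$
Choose $R$ with $C\sqrt V/R\le\gamma/10$. By Chebyshev's inequality, for large $m$ the priors satisfy the separation hypothesis of Lemma A.3 with $\delta=\gamma\epsilon/2$.

*Indistinguishability.* Pass from one prior to the other one coordinate at a time, conditioning on the remaining coordinates. For coordinate $j$, let $P$ be $\mu^u$ with $u_j=A$. Then $\mu^u=(1+(u_j-A)v)P$ with $v=\frac\epsilon m\frac{d(\omega_j-\omega_0)}{dP}$, and
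$$\|v\|_2^2\le\frac{\epsilon^2}{m^2}\Big(\frac m{\epsilon A}+2\Big)\le\frac{2\epsilon}{mA}.$$
By Lemma A.4, each replacement costs at most $2x^{k/2}$ in $L^1$. The total is at most $1/2$, and Lemma A.3 applies. ∎

**Lower bound in Theorem 4.2.** Fix $k\ge2$. Since $f$ is not a polynomial on $[1/\varrho,\varrho]$, one of its divided differences of order $k+1$ on that interval is nonzero. The normalized positive and negative parts of the corresponding signed measure are laws of $U,U'$ with $k$ matching moments and some gap $\gamma>0$.

The hypotheses of Lemma B.3 hold when $n\le c\,m^{(\alpha+1)/2-2/k}$. Hence
$$\mathcal R_n^\varrho(f,\alpha)\ge c_k\,n^{-(\alpha-1)/(\alpha+1-4/k)}$$
for large $n$. As $k$ is arbitrary, the exponent follows.

**Lower bound in Theorem 4.1.** Here we need $V$ and $\gamma$ to be independent of $k$. For $k\ge3$, let $N=\{1,4,\dots,k^2\}\cup\{2,3,5\}$. For $z\in N_0:=N\cup\{0\}$, define
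$$a_z=\frac{\prod_{y\in N}y}{\prod_{y\in N_0\setminus\{z\}}(y-z)}.$$
These are divided-difference weights, so they annihilate all polynomials of degree at most $k+2$. We have $a_0=1$ and $|a_2|,|a_3|,|a_5|\le C$. For the square nodes,
$$|a_{j^2}|=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\cdot\frac{30}{|(j^2-2)(j^2-3)(j^2-5)|}\le Cj^{-6}.$$
Thus $\sum_z|a_z|(1+z^2)\le C$.

Differentiating twice in $z$ verifies the representation
$$f_{\rm JS}(z)=\frac12\int_0^\infty\frac{\min(t,1)}{(1+t)^2}\,\frac{(z-1)^2}{z+t}\,dt.$$
Here $\frac{(z-1)^2}{z+t}$ equals $\frac{(1+t)^2}{z+t}$ plus an affine function of $z$. Partial fractions give
$$\sum_z\frac{a_z}{z+t}=\frac1{t\prod_{y\in N}(1+t/y)}\ge\frac{e^{-3t}}t,$$
since $\sum_{y\in N}1/y<3$. Consequently $\sum_za_zf_{\rm JS}(z)\ge\frac12\int_0^1e^{-3t}dt$.

Let $U,U'$ have as laws the normalized positive and negative parts of $(a_z)$. Since $f_{\rm JS}(z)\le1+z$, they satisfy the moment and gap conditions of Lemma B.3 with $A=k^2$ and universal $V,\gamma$. Take $k=\lceil4\log m\rceil$, and choose $m$ so that $m^{(\alpha+1)/2}$ is of the order of a large constant times $n\log n$. Then $x\le1/e$ and $mx^{k/2}\le1/m$. The lemma gives
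$$\mathcal R_n(f_{\rm JS},\alpha)\ge c\epsilon\asymp(n\log n)^{-\frac{\alpha-1}{\alpha+1}}.\qquad∎$$

### B.5 Proof of Theorem 4.3

**Upper bound.** Let $\phi$ be a real Schwartz function with $\hat\phi=1$ on $[-1,1]$, and put $\phi_h=h^{-1}\phi(\cdot/h)$. With $\hat\mu,\hat\nu$ the empirical measures, use the estimator $\mathbb E_g\|\phi_h*(\hat\mu_g-\hat\nu_g)\|_1$.

We have $\|v\|_1\le C\|(1+|t|)v\|_2$. Lemma B.1 with $a(\tau)=1-\hat\phi(h\tau)$ therefore gives
$$\mathbb E\|p_g-\phi_h*p_g\|_1\le C\sqrt B\,h^{(\alpha-1)/2}.$$
Integrating the pointwise variance against $(1+|t|)^2$ gives
$$\mathbb E\|\phi_h*(\hat\mu_g-\mu_g)\|_1\le C\Big(\frac{1+\mathbb E|X|^2}{nh}\Big)^{1/2}.$$
The same bounds hold for $\nu$. Take $h=n^{-1/\alpha}$.

**Lower bound.** Let $\nu$ be the standard Gaussian measure on $\mathbb R^\alpha$. Put
$$h=n^{-1/\alpha},\qquad\lambda=\log n,\qquad\tau=h^{(\alpha-1)/2}/\lambda.$$
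Choose $I\asymp h^{1-\alpha}$ directions $s_i$ in a fixed small spherical cap, with pairwise angles at least $4h$. Choose $J\asymp(\lambda h)^{-1}$ points $t_j\in[-1,1]$, at mutual distances at least $3\lambda h$. Then $IJ\asymp n/\lambda$. Define
$$\chi_{ij}(x)=e^{-y^2/2}\cos(\lambda y),\qquad y=(s_i\cdot x-t_j)/h.$$

*Step 1: each slab is seen from few directions.* Under $\nu$, given $s\cdot x=u$, the variable $y$ is Gaussian with mean $a$ and variance $b^2$, where
$$a=\frac{(s\cdot s_i)u-t_j}h,\qquad b^2=\frac{1-(s\cdot s_i)^2}{h^2}.$$
A Gaussian integral gives
$$e_{ij}(s,u):=\mathbb E_\nu[\chi_{ij}\mid s\cdot x=u]=\frac1{\sqrt{1+b^2}}\exp\Big(-\frac{a^2+\lambda^2b^2}{2(1+b^2)}\Big)\cos\frac{\lambda a}{1+b^2}.$$
Thus $|e_{ij}|\le e^{-\lambda^2/4}$ outside the set $\Omega_{ij}=\{(s,u):b<1,\ |a|<\lambda\}$. These sets are pairwise disjoint by the choice of $s_i$ and $t_j$. Taking $s\perp s_i$ shows that $|\int\chi_{ij}\,d\nu|\le e^{-\lambda^2/4}$.

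Let $W_{ij}$ be the integral of $|e_{ij}|$ over $\Omega_{ij}$ with respect to $\sigma\otimes\mathcal N(0,1)$. Since $|e_{ij}|\ge c$ when $|a|,b\le1/\lambda$, we have
$$c(h/\lambda)^\alpha\le W_{ij}\le C\lambda h^\alpha.$$

*Step 2: the priors.* Put $\tilde\chi_{ij}=\chi_{ij}-\int\chi_{ij}\,d\nu$. For $\theta_{ij}\in[-1,1]$, let $F_\theta=\tau\sum\theta_{ij}\tilde\chi_{ij}$. Define $\mu^\theta=(1+F_\theta)\nu$ if $\|F_\theta\|_\infty\le1/2$, and $\mu^\theta=\nu$ otherwise. All these measures belong to $\mathcal P_\alpha(B_0)$. The priors draw the $\theta_{ij}$ independently from one of the two laws in Lemma A.2, with $k=2\lceil\log n\rceil$.

We claim that, for any independent symmetric coefficients in $[-1,1]$,
$$\mathbb P(\|F_\theta\|_\infty>1/4)\le n^{-10} \tag{4}$$
for large $n$. At a fixed point $x$ we have $\sum_{i,j}\tilde\chi_{ij}(x)^2\le CI$. Hoeffding's inequality then gives $\mathbb P(|F_\theta(x)|>1/8)\le2e^{-c\lambda^2}$.

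The hyperplanes $\{s_i\cdot x=r\}$ with $r\in n^{-3}\mathbb Z\cap[-2,2]$ cut $\mathbb R^\alpha$ into $n^{O(1)}$ cells. On each cell, every $\chi_{ij}$ varies by at most $n^{-2}$, so $F_\theta$ varies by $o(1)$. A union bound over the cells proves (4).

*Step 3: separation.* When $\|F_\theta\|_\infty\le1/2$, Step 1 gives
$$\mathrm{SD}_{f_{\rm TV},\nu}(\mu^\theta)=\tau\sum_{i,j}|\theta_{ij}|W_{ij}+O(n^{-10}).$$
The means of the main term under the two priors differ by at least
$$c\,\tau k^{-1}\sum_{i,j}W_{ij}\ge c\,\tau\lambda^{-\alpha-2}.$$
Its standard deviation under either prior is $O(\tau\sqrt{\lambda/n})$, which is of smaller order.

*Step 4: indistinguishability.* Replace the coordinates one at a time. For the coordinate $(i,j)$, let $\theta^0$ be $\theta$ with that coordinate set to zero. By (4), outside an event of probability $n^{-10}$ we have $\|F_{\theta^0}\|_\infty\le1/4$. On this good event,
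$$\mu^\theta=(1+\theta_{ij}v)\mu^{\theta^0},\qquad v=\frac{\tau\tilde\chi_{ij}}{1+F_{\theta^0}},\qquad n\|v\|_2^2\le Cn\tau^2h=\frac C{\lambda^2}.$$
By Lemma A.4, each replacement costs at most $2(C/\lambda^3)^{k/2}+2n^{-10}$ in $L^1$. There are at most $n$ replacements, so the total tends to zero. Lemma A.3 now gives
$$\mathcal R_n(f_{\rm TV},\alpha)\ge c\,\tau\lambda^{-\alpha-2}=c\,n^{-\frac{\alpha-1}{2\alpha}}(\log n)^{-\alpha-3}.\qquad∎$$
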